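# Distribution-Free SGD on Wide Two-Layer ReLU Networks with Small Steps: The Sharp Kernel Margin at Every Effective Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman, Kamath, and Srebro asked whether a class that logistic SGD on a Gaussian-initialized ReLU network learns under every input distribution must have small dimension complexity. The answer is negative for networks of growing depth trained with large steps. For wide two-layer networks on $\{-1,1\}^n$ with width $m$, step size $\eta$, and $T$ steps, Mausberg gave a positive answer when the effective time $B=\eta mT$ is at most 12, and asked whether any bound survives at larger $B$.

We determine the margin that learning requires at every effective time. Put $B_+=\max\{B,1\}$. Suppose that $\eta m$ is below a small constant and that $m$ exceeds a large constant times $nB_+^{3/2}$. Then a target learned to error $1/3$ under every marginal has margin $\Omega(B_+^{-1/2})$ in the Gaussian ReLU kernel. Conversely, a margin of a large constant times $B^{-1/2}$ suffices for learning. A class learned to this error has VC dimension $O(B_+)$ and exact dimension complexity $O(nB_+)$, which is $O(nT)$, and the exponent of $B$ is optimal.

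The necessary condition extends to every fixed depth, with the tangent kernel and equal hidden widths above a polynomial in $n$ and $B$. We also show that a risk bound for one marginal at a time must lose a factor exponential in $B$.

**Keywords:** Stochastic gradient descent; distribution-free learning; dimension complexity; kernel margin; ReLU networks.

## 1. Introduction

Open Question 1 of Feldman et al. (2026) concerns a fully connected ReLU network with $S$ parameters. The network starts from Gaussian weights, takes $T$ single-example logistic SGD steps, and predicts with the sign of its average score over the second half of training. Suppose it learns a class $\mathcal H$ to error $\varepsilon<1/4$ under every marginal. Must the dimension complexity satisfy $\mathrm{dc}(\mathcal H)=O(ST)$? Chen et al. (2026) showed that it need not, using depth that grows with the input dimension and steps large enough to saturate the loss. It remains to find where the implication holds, and what the process learns there.

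Mausberg (2026) treated two-layer networks at effective time $B=\eta mT\le12$. Let $A_D(h)$ be the norm of the correlation, under a marginal $D$, between a target $h$ and the Gaussian ReLU features. He proved that the expected error satisfies

$$\mathcal E(h,D)\ \ge\ \tfrac12-\Delta-9B\,A_D(h),\tag{1}$$

where $\Delta\to0$ as $m/n$ and $T$ grow. From this he deduced a kernel margin and a dimension bound. He also observed that at bounded $B$ only constant targets are learnable once $n$ is large, and he left open whether larger $B$ forces any representation bound.

We answer this question for wide networks with $\eta m$ below a constant. In this regime, **the margin needed for learning under every marginal is of order exactly $B^{-1/2}$** for all large $B$ (Theorems 2 and 3). The table compares the two results at a fixed error level, omitting constants, with $B_+=\max\{B,1\}$.

| | Mausberg (2026) | This paper |
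|---|---|---|
| Effective time | $B\le12$ | any $B>0$ |
| Steps | $T\gtrsim B^2$ | $T\gtrsim B$ |
| Width | $m\gtrsim n$ | $m\gtrsim nB_+^{3/2}$ |
| Error level | $\varepsilon<1/2$ | $\varepsilon\le1/3$ |
| Margin | $1/B$ | $1/\sqrt{B_+}$, with a converse |
| VC dimension | $B^2$ | $B_+$ |
| Dimension complexity | $nB^4$ | $nB_+$ |

The range $\varepsilon\le1/3$ contains the whole range of the open question. Since $B_+\le T$, the last row gives $\mathrm{dc}(\mathcal H)=O(ST/m)$, which is smaller than the requested bound by a factor of the width. The result has content in every dimension. Nonconstant targets become learnable at $B\asymp n$, and some learnable classes have VC dimension of order $\min\{B/n^5,2^n\}$ (Proposition 4). Theorem 6 extends the necessary condition to every fixed depth.

These results cannot be reached by extending (1). For every large $B$ there is a marginal with $A_D(h)\le e^{-cB}$ on which the process has error at most $1/7$ (Proposition 5). Long training erases the random initial scores, and an exponentially small correlation can then decide the sign.

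We therefore use the premise on more than one marginal. Starting from a marginal with small correlation, we slightly increase the weight of one label. This adds roughly a constant to the scores. Where the initial randomness has been erased, the constant decides the sign. Where it survives, the sign is nearly a fair coin. The main work is to bound the interaction between these two effects uniformly in $B$.

### 1.1. Related work

**The open question.** The closest work is Mausberg (2026). We take from it the comparison with frozen features, the label-free symmetric recurrence, the passage from correlation to margin by convex separation, and the observation about adjacent cube points. Its anti-concentration estimate needs bounded $B$, and our reweighting argument replaces it. On the negative side, besides Chen et al. (2026), Barzilai (2026) gives a separation for a two-layer block network trained in two stages, the first a noisy signSGD step. Patel (2026) refutes the statistical-query version of the question.

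**Kernel-regime analyses.** Learning under a kernel assumption is well understood (Daniely, 2017; Cao and Gu, 2019; Ji and Telgarsky, 2020). Theorem 3 is a regret argument of that kind, included to show that Theorem 2 is sharp for this exact process. Our linearization lemmas belong to lazy-training theory (Chizat et al., 2019). For deep networks we use gate counting as in Allen-Zhu et al. (2019) and Gaussian conditioning as in Arora et al. (2019).

**Margin as a necessary condition.** Feldman (2008) and Daniely and Feldman (2019) derive margins from distribution-free learning by restricted statistical queries, using marginals under which the queries have small correlation with the target. Those arguments rely on the oracle's tolerance, which exact SGD lacks. Ben-David et al. (2012) construct distributions on which minimizers of convex losses classify poorly. Here the target is arbitrary, and the trained scores may remain random and far from a minimizer.

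## 2. The process and the results

Let $X_n=\{-1,1\}^n$. For a class $\mathcal H$ of functions $X_n\to\{-1,1\}$, the dimension complexity $\mathrm{dc}(\mathcal H)$ is the least $d$ for which there are a map $\phi:X_n\to\mathbb R^d$ and vectors $v_h$ with $h(x)\langle v_h,\phi(x)\rangle>0$ for all $h\in\mathcal H$ and $x\in X_n$.

The network is $f_t(x)=a_t^\top\mathrm{ReLU}(W_tx)$. Its initial entries are independent, with $(W_0)_{ji}\sim N(0,1/n)$ and $(a_0)_j\sim N(0,1/m)$. Write

$$\sigma(z)=\frac1{1+e^{-z}},\qquad g(y,z)=y\,\sigma(-yz)=\frac{1+y}2-\sigma(z)\quad(y=\pm1).$$

Step $t$ draws a fresh $x_t\sim D$, computes $g_t=g(h(x_t),f_t(x_t))$, and sets

$$a_{t+1}=a_t+\eta g_t\,\mathrm{ReLU}(W_tx_t),\qquad W_{t+1}=W_t+\eta g_t\,(a_t\odot\mathbf 1\{W_tx_t>0\})\,x_t^\top .$$

A bar denotes the average over $t\in\{\lceil T/2\rceil,\dots,T\}$. This window contains at least half of $\{0,\dots,T\}$. The classifier is $\operatorname{sign}\bar f$, and $\mathcal E(h,D)$ is its error under $D$, averaged over the initialization and the samples. No result depends on the value of $\operatorname{sign}0$.

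Throughout, $\gamma=\eta m$, $B=\gamma T$, and $B_+=\max\{B,1\}$. Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

Let $\Phi(x)$ be the function $w\mapsto\mathrm{ReLU}(\langle w,x\rangle)$ in $L^2(N(0,I_n/n))$, so that $\|\Phi(x)\|^2=1/2$. Define

$$A_D(h)=\|\mathbb E_D\,h(x)\Phi(x)\|,\qquad \rho(h)=\min_DA_D(h).$$

Thus $\rho(h)$ is the distance from the origin to $\operatorname{conv}\{h(x)\Phi(x):x\in X_n\}$. If it is positive, normalizing the nearest point gives a unit vector $u_h$ with

$$h(x)\langle u_h,\Phi(x)\rangle\ge\rho(h)\qquad(x\in X_n),\tag{2}$$

and no unit vector does better. We call $\rho(h)$ the margin of $h$.

**Theorem 1 (Failure after reweighting the labels).** *There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose*

$$\gamma\le c_0,\qquad m\ge nB_+^{3/2}/c_0.\tag{3}$$

*If $A_D(h)\le c_0/\sqrt{B_+}$, then there is a marginal $D'$ with $\mathcal E(h,D')>1/3$. It has the same conditional laws given the label as $D$, and each label has probability between $0.49$ and $0.51$ under it.*

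**Theorem 2 (Margin and dimension at every effective time).** *Assume (3), and suppose $\mathcal E(h,D)\le1/3$ for all $h\in\mathcal H$ and all marginals $D$. Then*

$$\rho(h)>\frac{c_0}{\sqrt{B_+}}\quad(h\in\mathcal H),\qquad \mathrm{VC}(\mathcal H)\le CB_+,\qquad \mathrm{dc}(\mathcal H)\le CnB_+\le CnT .$$

*If $\mathcal H$ contains a nonconstant target, then $n\le CB_+$.*

**Theorem 3 (Matching converse).** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ such that, if*

$$\gamma\le1/C_\varepsilon,\qquad m\ge C_\varepsilon nB_+^{3/2},\tag{4}$$

*then every target with $\rho(h)\ge C_\varepsilon/\sqrt B$ has $\mathcal E(h,D)\le\varepsilon$ under every marginal $D$.*

## 3. Proof outline

Under (3) the network stays close to linear logistic SGD on the features $\psi(x)=m^{-1/2}\mathrm{ReLU}(W_0x)$, started from a standard Gaussian vector. After a small adjustment of $D$ we may assume $\mathbb E_Dh=0$. For a small real number $c$, define

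$$D_c(x)=(1+\delta h(x))D(x),\qquad\delta=\tanh(c/2).$$

Under $D_c$ the positive label has probability $\sigma(c)=(1+\delta)/2$. Put $\mu=\mathbb E_Dh\psi$. Since $(1+\delta h)(h-\delta)=(1-\delta^2)h$, every score function $U$ satisfies

$$\mathbb E_{D_c}[g(h,U)\psi]=\frac{1-\delta^2}{2}\,\mu-\mathbb E_D\big[(1+\delta h)(\sigma(U)-\sigma(c))\psi\big].\tag{5}$$

So when $\mu$ is small, training pulls the scores toward the constant $c$.

We compare the scores with $Z_t+c$, where $Z_t$ comes from the label-free recurrence and has a symmetric law. The comparison uses the squared distance between the two parameter vectors. That distance is $O(\sqrt B)$, so the labels contribute only $O(\sqrt B\|\mu\|)$ per unit of effective time. This is the source of the exponent $1/2$.

Reweighting also perturbs the dynamics by a term of order $c\tanh(Z_t/2)$. This term has the same order as the shift $c$, so taking $c$ small does not remove it. However, $Z_t(x)$ is a Lipschitz function of the Gaussian initialization, with a constant independent of $t$. We use this to show that the perturbation overturns the shift, at a point where $\bar Z$ is negligible, with probability less than $1/6$.

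Finally, a pigeonhole argument gives a scale $\alpha$ such that $|\bar Z|$ is rarely comparable to $\alpha$. Consider the two runs $c=\pm\alpha$. Where $|\bar Z|\gg\alpha$, each run errs half the time by symmetry. Where $|\bar Z|\ll\alpha$, the run that favors the wrong label errs unless its shift is overturned. The average error of the two runs therefore exceeds $1/2-1/6$. Appendices A–C contain the proofs.

## 4. Sharpness and single marginals

The first proposition shows that the threshold $B\asymp n$ for nonconstant targets is correct. It also shows that the exponent of $B$ in the two dimension bounds cannot be lowered, even at the cost of a polynomial factor in $n$.

**Proposition 4 (Learnable classes).** *Fix $\varepsilon\in(0,1)$ and assume (4). If $B\ge4C_\varepsilon^2n$, the target $h(x)=x_1$ is learned to error $\varepsilon$ under every marginal. For every $B$, some class learned to error $\varepsilon$ under every marginal satisfies*

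$$\mathrm{dc}(\mathcal H)\ge\mathrm{VC}(\mathcal H)\ge\min\{\lfloor c_\varepsilon B/n^5\rfloor,\ 2^{n-1}\},$$

*where $c_\varepsilon>0$ depends only on $\varepsilon$.*

The second describes what remains of (1) beyond $B=12$.

**Proposition 5 (One marginal at a time).**

1. *For all $B_0,\theta>0$ there is $\alpha>0$ such that $\mathcal E(h,D)\ge1/2-\theta$ whenever $B\le B_0$ and $\max\{\gamma,\,n/m,\,A_D(h)\}\le\alpha$.*
2. *Let $n=3$ and $h(x)=x_1x_2x_3$. There is $c>0$ such that for every sufficiently large $B$, some marginal $D$ has $A_D(h)\le e^{-cB}$ and yet $\mathcal E(h,D)\le1/7$ for all sufficiently large $m$ and $T$, with $\eta=B/(mT)$.*

Part 1 extends the qualitative conclusions of Mausberg (2026) to every fixed $B$ and every error level below $1/2$. Part 2 shows that an inequality of the form (1) can hold for all $B$ only if the coefficient $9B$ is replaced by one that grows at least exponentially. In particular, Theorem 1 would be false with $D'=D$.

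## 5. Deeper networks

Consider a fully connected, bias-free ReLU network $f_\vartheta$ with $L$ hidden layers of width $m$. The initial weights are independent centered Gaussians whose variance is the reciprocal of the fan-in. All layers are trained by $\vartheta_{t+1}=\vartheta_t+\eta g_t\nabla f_{\vartheta_t}(x_t)$, with $\mathrm{ReLU}'(0)=0$. The classifier, $\gamma$, and $B$ are defined as before.

The hidden layers now contribute to training at the same order as the output layer. The appropriate feature map is therefore the tangent map

$$\Phi_L(x)=m^{-1/2}\,\nabla f_{\vartheta_0}(x),$$

regarded as a square-integrable vector-valued function of $\vartheta_0$. As a map into that Hilbert space it is deterministic and depends only on $(L,m,n)$.

**Theorem 6 (Every fixed depth).** *For each $L$ there is $c_L\in(0,1)$ such that, if $\gamma\le c_L$ and $m\ge n^3B_+^{12}/c_L$, then the conclusion of Theorem 1 holds with $\Phi_L$ and $c_L$ in place of $\Phi$ and $c_0$. Under these conditions, a class learned to error $1/3$ under every marginal has margin at least $c_L/\sqrt{B_+}$ in $\Phi_L$, VC dimension $O_L(B_+)$, and dimension complexity $O_L(nB_+)$.*

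## 6. Scope

The sharp necessary condition is proved for error at most $1/3$. Between $1/3$ and $1/2$ we have only Proposition 5(1), which gives no rate in $B$. The constant $c_0$ is extremely small, so for $B\le12$ the explicit constants of Mausberg (2026) are better. Unlike his proofs, ours have not been formally verified.

The width must grow with $B$, and we do not claim that the exponents $3/2$ and $12$ are optimal. We prove no converse for deep networks. Our results do not settle the open question for two-layer networks with large steps, or with width small relative to the effective time.

## Appendix A. Reduction to a linear process

Let $\psi:X_n\to\mathbb R^N$ with $N\ge m$, and put $b=(\sqrt m\,a_0,0)\in\mathbb R^N$. The first $m$ coordinates of $b$ are independent standard Gaussians. The *linear process* is

$$U_t(x)=\langle u_t,\psi(x)\rangle,\qquad u_{t+1}=u_t+\gamma\,g(h(x_t),U_t(x_t))\,\psi(x_t).$$

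It starts at $u_0=b$ unless stated otherwise, and it uses the same samples as the network. When convenient we run it for one extra step. If $\gamma\le1$ and $\|\psi(x)\|\le1$ for all $x$, each step is a gradient step on a convex $\frac14$-smooth function, and so is nonexpansive. The same holds for population averages of such steps.

Let $\omega$ be a deterministic vector supported on the first $m$ coordinates. Call $\psi$ *$\zeta$-regular* if

$$\|\psi(x)\|^2\le\tfrac12+\zeta,\qquad|\langle\omega,\psi(x)\rangle-1|\le\zeta\qquad(x\in X_n).$$

For the two-layer network we take $N=m$, $\psi(x)=m^{-1/2}\mathrm{ReLU}(W_0x)$, and $\omega=\sqrt{2\pi/m}\,(1,\dots,1)$.

**Lemma 7 (Stability).** *Let $\gamma\le1$ and $\|\psi(x)\|\le1$ for all $x$. Suppose vectors $b_t$ with $b_0=b$ satisfy, for all $t$ and $x$,*

$$|f_t(x)-\langle b_t,\psi(x)\rangle|\le\xi,\qquad\|b_{t+1}-b_t-\gamma g_t\psi(x_t)\|\le\gamma\xi'.$$

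*Then $|f_t(x)-U_t(x)|\le(1+\sqrt B)\xi+B\xi'$ for all $t\le T$ and all $x$.*

**Proof.** Put $r_t=b_t-u_t$ and $p=\sigma(f_t(x_t))-\sigma(U_t(x_t))$. Since $\sigma$ is increasing and $\frac14$-Lipschitz, $p\langle r_t,\psi(x_t)\rangle\ge4p^2-|p|\xi$. Hence

$$\|r_t-\gamma p\,\psi(x_t)\|^2\le\|r_t\|^2+\gamma(2|p|\xi-7p^2)\le\|r_t\|^2+\gamma\xi^2 .$$

So $\|r_{t+1}\|\le(\|r_t\|^2+\gamma\xi^2)^{1/2}+\gamma\xi'$, and induction gives $\|r_t\|\le\xi\sqrt{\gamma t}+\gamma t\xi'$. ∎

**Lemma 8 (Two-layer linearization).** *For each $\zeta\in(0,1/4]$ there is $C_\zeta$ such that, if $\gamma\le1$ and $m\ge C_\zeta nB_+^{3/2}$, the following holds with probability at least $1-\zeta$ over the initialization. The map $\psi$ is $\zeta$-regular, and $|f_t(x)-U_t(x)|\le\zeta$ for all training histories, all $t\le T$, and all $x$.*

**Proof.** For fixed $x$, the quantities $\|\psi(x)\|^2$ and $\langle\omega,\psi(x)\rangle$ are averages of $m$ independent subexponential variables with means $1/2$ and $1$. Bernstein's inequality and a union bound over the cube show that, with probability at least $1-\zeta$, the map $\psi$ is $\zeta$-regular and $\|a_0\|\le2$. Work on this event.

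Put $\nu=\eta nT=nB/m$ and $\psi_t(x)=m^{-1/2}\mathrm{ReLU}(W_tx)$. Suppose $\|a_j\|\le3$ for all $j<t$. Each of these steps changes $Wx$ by at most $3\eta n$ in norm, so

$$\|\psi_j(x)-\psi(x)\|\le3\nu/\sqrt m\qquad(j\le t).$$

In particular $\|\psi_j(x)\|\le1$ when $C_\zeta$ is large. Since $z\sigma(-z)\le1$,

$$\|a_{j+1}\|^2=\|a_j\|^2+2\eta g_jf_j(x_j)+\eta\gamma g_j^2\|\psi_j(x_j)\|^2\le\|a_j\|^2+3\eta .$$

Thus $\|a_t\|^2\le4+3B/m\le9$, and by induction these bounds hold up to time $T$.

The vectors $b_t=\sqrt m\,a_t$ satisfy $f_t=\langle b_t,\psi_t\rangle$ and $b_{t+1}=b_t+\gamma g_t\psi_t(x_t)$. Lemma 7 therefore applies with $\xi=9\nu$ and $\xi'=3\nu/\sqrt m$. As $B\le m$, it gives $|f_t-U_t|\le21nB_+^{3/2}/m\le\zeta$. ∎

## Appendix B. The linear process under reweighted labels

In this appendix $h$ and $D$ satisfy $\mathbb E_Dh=0$, and $D_c$, $\delta$, and $\mu$ are as in Section 3. We work under the hypothesis

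$$\psi\text{ is }\zeta\text{-regular},\qquad\sqrt B\,\|\mu\|\le\zeta,\qquad\gamma\le\zeta.\tag{6}$$

Following Mausberg (2026), define the label-free recurrence

$$z_0=b,\qquad Z_t(x)=\langle z_t,\psi(x)\rangle,\qquad z_{t+1}=z_t-\gamma\,\mathbb E_D\big[(\sigma(Z_t)-\tfrac12)\psi\big].\tag{7}$$

It does not depend on $c$. Each step is odd and nonexpansive, so $Z_t(x)$ is an odd, $\|\psi(x)\|$-Lipschitz function of $b$.

We use Gaussian concentration and the Gaussian Poincaré inequality (Boucheron et al., 2013, Theorems 5.5 and 3.20). A $\Lambda$-Lipschitz function $\varphi$ of a standard Gaussian vector satisfies $\mathbb Ee^{\lambda(\varphi-\mathbb E\varphi)}\le e^{\lambda^2\Lambda^2/2}$ for all real $\lambda$, and $\operatorname{Var}\varphi\le\Lambda^2$.

**Lemma 9 (Response to reweighting).** *There is an absolute constant $K$, and for each $\iota\in(0,10^{-5}]$ there is $\alpha_0>0$, with the following property. Let $0<\alpha=|c|\le\alpha_0$, and let $\psi$ be a fixed map satisfying (6) with $\zeta\le\alpha^3$. Start the linear process at $u_0=b+c\omega$ and train it on $D_c$. Then, at an independent test point $x\sim D$,*

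$$\mathbb E|\bar U-\bar Z|\le K\alpha,\qquad\Pr\big[\,|\bar Z|\le\iota\alpha\ \text{ and }\ \bar U/c\le\iota\,\big]\le0.1665+\iota .$$

**Proof.** Expectations are over $b$, the training samples, and $x\sim D$. We omit the argument $x$ and write $\mathbb E[Y;E]$ for $\mathbb E[Y\mathbf 1_E]$. We take $\alpha_0$ small whenever needed. Define

$$d_t=U_t-Z_t-c,\qquad\tau_t=h\tanh(Z_t/2),\qquad s_t=\sinh^2(Z_t/2),$$

so that $1-\tau_t^2=1/(1+s_t)$.

*Step 1: moments of the symmetric scores.* We have $s_t=(\cosh Z_t-1)/2$ and $s_t+s_t^2=(\cosh2Z_t-1)/8$. By Gaussian concentration, their means are at most $(e^{1/4+\zeta/2}-1)/2$ and $(e^{1+2\zeta}-1)/8$. Hence

$$\mathbb Es_t\le0.1421,\qquad\mathbb E[s_t+s_t^2]\le0.2149.\tag{8}$$

For $s\ge0$,

$$\frac23s+\frac49(s+s^2)-\frac{s(1+2s)}{1+s}=\frac{s(1-2s)^2}{9(1+s)}\ge0 .$$

Since $Z_t$ has a symmetric law at each fixed $x$, it follows that

$$\mathbb E[\tau_t^2e^{-hZ_t}]=\mathbb E[\tau_t^2\cosh Z_t]=\mathbb E\,\frac{s_t(1+2s_t)}{1+s_t}\le0.19025.\tag{9}$$

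*Step 2: the difference of the drifts.* Define

$$R_t(d)=(1+\delta h)\big(\sigma(Z_t+d+c)-\sigma(c)\big)-\big(\sigma(Z_t)-\tfrac12\big),\qquad Q_t=d_tR_t(d_t).$$

The function $R_t$ is increasing, and $|R_t|\le2$. We have $\delta=c/2+O(\alpha^3)$, $\sigma(c)=1/2+c/4+O(\alpha^3)$, and $4\sigma'(Z_t)=1-\tau_t^2$. Taylor's formula therefore gives, uniformly in $Z_t$,

$$4R_t(d)=(1-\tau_t^2)\,d+c\,\tau_t(1-\tau_t)+O(\alpha^2+d^2).\tag{10}$$

We bound $Q_t$ from below on each of three events:

- $E_1$, where $|Z_t|\le\frac18\log(1/\alpha)$ and $|d_t|\le\alpha^{3/4}$;
- $E_2$, where $|Z_t|\le\frac18\log(1/\alpha)$ and $|d_t|>\alpha^{3/4}$;
- $E_3$, where $|Z_t|>\frac18\log(1/\alpha)$.

For the first, put

$$\beta_t=\frac{\tau_t}{2(1+\tau_t)}=\frac{1-e^{-hZ_t}}4,\qquad w_t=\Big(\frac{d_t}c+\beta_t\Big)\mathbf 1_{E_1}.$$

Multiply (10) by $d_t$ and complete the square, using $(1-\tau_t)/(1+\tau_t)=e^{-hZ_t}$. On $E_1$ this gives

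$$4Q_t=\alpha^2\Big(\frac{w_t^2}{1+s_t}-\frac{\tau_t^2e^{-hZ_t}}4\Big)+O(\alpha^{9/4}).$$

On $E_2$ we have $1-\tau_t^2\ge e^{-|Z_t|}\ge\alpha^{1/8}$. By (10), $\pm4R_t(\pm\alpha^{3/4})\ge\alpha^{7/8}-C\alpha\ge\alpha^{7/8}/2$. Monotonicity of $R_t$ gives $4Q_t\ge\alpha^{7/8}|d_t|/2$.

On $E_3$, monotonicity gives $Q_t\ge d_tR_t(0)\ge-C\alpha|d_t|$. To control $|d_t|$ there, fix $x$ and the samples. Gaussian concentration gives $\Pr_b(E_3)\le\alpha^8$. Both recurrences are nonexpansive, so $d_t$ is 2-Lipschitz in $b$ and $(\mathbb E_bd_t^2)^{1/2}\le\mathbb E_b|d_t|+2$. Apply Cauchy–Schwarz and then average over $x$ and the samples:

$$\mathbb E[|d_t|;E_3]\le\alpha^4(\mathbb E|d_t|+2)\le\alpha^4\big(3+\mathbb E[|d_t|;E_2]+\mathbb E[|d_t|;E_3]\big).$$

Consequently,

$$\mathbb E[|d_t|;E_3]\le2\alpha^4\big(3+\mathbb E[|d_t|;E_2]\big).\tag{11}$$

Adding the three cases and using (9) and (11), we obtain for every $t$

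$$4\,\mathbb EQ_t\ge\alpha^2\Big(\mathbb E\frac{w_t^2}{1+s_t}-\frac{0.19025}4\Big)+\frac{\alpha^{7/8}}4\,\mathbb E[|d_t|;E_2]-C\alpha^{9/4}.\tag{12}$$

In particular $\mathbb EQ_t\ge-\alpha^2$.

*Step 3: the distance between the trajectories.* Let $r_t=u_t-z_t-c\omega$. Then $r_0=0$, $|\langle r_t,\psi\rangle-d_t|\le\zeta$, and $\|r_{t+1}-r_t\|\le2\gamma$. By (5) and (7), the conditional mean of $r_{t+1}-r_t$ given the past is

$$\gamma\Big(\frac{1-\delta^2}2\mu-\mathbb E_D[R_t(d_t)\psi]\Big).$$

Put $M=\max_{t\le T+1}(\mathbb E\|r_t\|^2)^{1/2}$. Expanding the square and using $\gamma\le\zeta$ gives

$$\mathbb E\|r_{t+1}\|^2\le\mathbb E\|r_t\|^2+\gamma\big(-2\,\mathbb EQ_t+\|\mu\|M+8\zeta\big).\tag{13}$$

Sum this inequality, using $\mathbb EQ_t\ge-\alpha^2$, $\gamma(T+1)\le2B$, and (6). The result is

$$M^2\le2B(2\alpha^2+8\zeta)+2\zeta\sqrt B\,M\le B+\sqrt B\,M .$$

So $M\le2\sqrt B$ and $\|\mu\|M\le2\zeta$. Summing (13) again, and discarding the nonnegative term $\mathbb E\|r_{T+1}\|^2$, gives

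$$\frac1{T+1}\sum_{t=0}^T\mathbb EQ_t\le5\zeta\le5\alpha^3.\tag{14}$$

*Step 4: tail averages.* The tail average of a nonnegative sequence is at most twice its average over $\{0,\dots,T\}$. Let $Y$ be the tail average of $w_t^2/(1+s_t)$. By (12) and (14),

$$\mathbb EY\le\frac{0.19025}2+C\alpha^{1/4}\le0.09513.\tag{15}$$

The same two inequalities show that the tail average of $\mathbb E[|d_t|;E_2]$ is $O(\alpha^{9/8})$. The tail average of $\Pr(E_2)$ is therefore $O(\alpha^{3/8})$.

Put $\epsilon_t=(d_t/c+\beta_t)\mathbf 1_{E_2\cup E_3}$. Since $\mathbb E\beta_t^2\le C$, these estimates, together with (11) and Cauchy–Schwarz, give $\mathbb E|\bar\epsilon|\le C\alpha^{1/8}$. We have $d_t/c=w_t-\beta_t+\epsilon_t$ and $\beta_t\le hZ_t/4$, so

$$\frac{\bar U-\bar Z}c=1+\bar w-\bar\beta+\bar\epsilon\ \ge\ 1+\bar w-\frac{h\bar Z}4+\bar\epsilon.\tag{16}$$

Cauchy–Schwarz over time gives $\bar w^2\le Y(1+\bar s)$. Thus $\mathbb E|\bar w|\le C$, and the equality in (16) proves the first assertion.

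Now let $F$ be the event $\{\bar w\le-1+4\iota\}$. Suppose $p=\Pr(F)>0$, and put $\nu=\mathbb E[\bar s\mid F]$. Then

$$(1-4\iota)\,p\le\mathbb E\big[\sqrt{Y(1+\bar s)};F\big]\le\sqrt{\mathbb EY\cdot p\,(1+\nu)} .$$

If $\nu\le3/4$, this and (15) give $p\le1.75\cdot0.09513/(1-4\iota)^2<0.1665$. If $\nu>3/4$, Jensen's inequality and (8) give $p(\nu+\nu^2)\le0.2149$, so $p<0.164$. In all cases $\Pr(F)\le0.1665$.

By Markov's inequality, $\Pr(|\bar\epsilon|>\iota)\le\iota$ for small $\alpha_0$. Outside this event and $F$, if $|\bar Z|\le\iota\alpha$, then (16) gives $\bar U/c\ge-\iota+4\iota-\iota\alpha/4-\iota>\iota$. This proves the second assertion. ∎

**Lemma 10 (Failure of the linear process).** *For each $\Lambda>0$ there is $\zeta\in(0,10^{-5}]$ with the following property. Suppose $\|\omega\|\le\Lambda$, and let $\psi$ be a random map, independent of $b$, that satisfies (6) almost surely. Then there is a nonrandom $c$ with $|c|\le10^{-4}$ such that the linear process, started at $b$ and trained and tested on $D_c$, has*

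$$\Pr[h\bar U<-\zeta]\ge0.3334 .$$

**Proof.** Choose $\iota\le10^{-5}$, and then $\alpha_0\le\iota$ as in Lemma 9, so small that

$$(2K+2)\iota+(\Lambda+1)\alpha_0\le10^{-4}.$$

Put $\alpha_j=\alpha_0\iota^{2j}$ for $0\le j\le\lceil1/\iota\rceil$, and let $\zeta=\min_j\alpha_j^3$. Lemma 9 applies conditionally on $\psi$ for every $c=\pm\alpha_j$, so its conclusions also hold after averaging over $\psi$.

The intervals $(\iota\alpha_j,\alpha_j/\iota]$ are disjoint. Hence some $\alpha=\alpha_j$ satisfies

$$\Pr[\iota\alpha<|\bar Z|\le\alpha/\iota]\le\iota,$$

where the probability is over $\psi$, $b$, and $x\sim D$.

Run the processes of Lemma 9 for $c=\alpha$ and $c=-\alpha$ with the same $(\psi,b,x)$. Let $F_c$ be the event that run $c$ has $h\bar U<-\iota\alpha$. We count it in two disjoint regions.

By symmetry, the event $\{h\bar Z<-\alpha/\iota\}$ has probability $\frac12\Pr[|\bar Z|>\alpha/\iota]$. On it, $F_c$ can fail only if $|\bar U-\bar Z|\ge\alpha/(2\iota)$. This has probability at most $2K\iota$.

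On the event $\{|\bar Z|\le\iota\alpha,\ h(x)=-\operatorname{sign}c\}$ we have $h\bar U=-\alpha\bar U/c$. There $F_c$ can fail only if $\bar U/c\le\iota$, which costs probability at most $0.1665+\iota$.

Adding over the two runs,

$$\Pr(F_\alpha)+\Pr(F_{-\alpha})\ge\Pr[|\bar Z|>\alpha/\iota]-4K\iota+\Pr[|\bar Z|\le\iota\alpha]-0.333-2\iota\ge0.667-(4K+3)\iota .$$

So one of the runs has $\Pr(F_c)\ge0.3335-(2K+2)\iota$.

The laws of $b+c\omega$ and $b$ are within $\Lambda\alpha$ in total variation, and $D$ and $D_c$ are within $\alpha$. Changing the starting point to $b$ and the test marginal to $D_c$ therefore costs at most $(\Lambda+1)\alpha$. Since $\zeta\le\iota\alpha$, the lemma follows. ∎

## Appendix C. Proofs of the main theorems

**Proof of Theorem 1.** Take $\zeta$ from Lemma 10 with $\Lambda=\|\omega\|$. Choose $c_0\le\zeta$ small enough for Lemma 8 and for the estimates below.

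For every marginal $P$ we have $\mathbb E\|\mathbb E_Ph\psi\|^2=A_P(h)^2$, where the outer expectation is over the hidden weights. Also, $\mathbb E\langle\omega,\psi(x)\rangle$ does not depend on $x$ and is at least $1/2$. Hence

$$|\mathbb E_Dh|\le2\|\omega\|A_D(h)<1 .$$

Let $D_0$ be the marginal that gives each label probability $1/2$ and has the same conditional laws as $D$. Then $\|D_0-D\|_1=|\mathbb E_Dh|$. Since $\Phi$ is bounded, $A_{D_0}(h)\le CA_D(h)$.

Let $\mathcal G$ be the event that (6) holds for $D_0$. It depends only on the initial hidden weights. Lemma 8 and Markov's inequality give

$$\Pr(\mathcal G^c)\le\zeta+BA_{D_0}(h)^2/\zeta^2\le\zeta+Cc_0^2/\zeta^2\le2\zeta .$$

Apply Lemma 10 to $D_0$ and to the law of $\psi$ conditioned on $\mathcal G$. Let $D'$ be the reweighted marginal it provides. By Lemma 8, $|\bar f-\bar U|\le\zeta$ outside an event of probability $\zeta$. Therefore

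$$\mathcal E(h,D')\ge\Pr[h\bar f<0]\ge0.3334\,(1-2\zeta)-\zeta>\tfrac13 .\qquad∎$$

The usual conversion from margin to dimension takes a union bound over the targets (Ben-David et al., 2002). Milman's $M^*$ bound avoids this. It states that a bounded set $\mathcal K\subset\mathbb R^N$ and a $d\times N$ standard Gaussian matrix $J$ satisfy

$$\mathbb E\operatorname{diam}(\mathcal K\cap\ker J)\le Cd^{-1/2}\,\mathbb E\sup_{v\in\mathcal K}\langle G,v\rangle,\qquad G\sim N(0,I_N)$$

(Vershynin, 2018, Theorem 9.4.2). The next lemma is a routine consequence.

**Lemma 11 (Margin and dimension).** *Let $\Psi$ map $X_n$ into the ball of radius $\Lambda$ in a Hilbert space. Suppose $\|\mathbb E_Dh\Psi\|\ge\rho>0$ for all $h\in\mathcal H$ and all $D$. Then $\mathrm{VC}(\mathcal H)\le\Lambda^2/\rho^2$ and $\mathrm{dc}(\mathcal H)\le Cn\Lambda^2/\rho^2$.*

**Proof.** We may assume that $\mathcal H$ is nonempty, so $\rho\le\Lambda$. If $x_1,\dots,x_k$ are shattered, the uniform marginal on them shows that $\|\sum_i\pm\Psi(x_i)\|\ge k\rho$ for every choice of signs. Averaging the squares gives $k\Lambda^2\ge k^2\rho^2$.

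Let $\mathcal K=\operatorname{conv}\{\pm\Psi(x)\}$, inside the finite-dimensional span of these vectors. Its Gaussian width is at most $\Lambda\sqrt{2(n+1)\log2}$. For $d=\lceil Cn\Lambda^2/\rho^2\rceil$, the $M^*$ bound gives a matrix $J$ such that every point of $\mathcal K\cap\ker J$ has norm below $\rho$.

For each $h\in\mathcal H$, the set $\operatorname{conv}\{h(x)\Psi(x)\}$ lies in $\mathcal K$ and has no point of norm below $\rho$. Its image under $J$ is therefore a compact convex set that misses the origin. Strict separation shows that $x\mapsto J\Psi(x)$ represents $h$ exactly. ∎

**Proof of Theorem 2.** By Theorem 1, no $h\in\mathcal H$ has a marginal with $A_D(h)\le c_0/\sqrt{B_+}$. This gives the margin, and Lemma 11 gives the two dimension bounds. Also $B_+\le T$, since $\gamma\le1$.

A nonconstant target takes opposite values at two adjacent points $x,x'$. As in Mausberg (2026, Corollary 4), $\|\Phi(x)-\Phi(x')\|^2\le\mathbb E\langle w,x-x'\rangle^2=4/n$. So $\rho(h)\le1/\sqrt n$, and $n\le B_+/c_0^2$. ∎

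**Proof of Theorem 3.** Write $\rho=\rho(h)$. The function $u_h$ in (2) is a linear combination of the $\Phi(x)$, so it is positively homogeneous in $w$. The length and direction of $w$ are independent, and $\mathbb E\|w\|^2=1$. Hence

$$\mathbb E\big[u_h(w)^2\langle w,x\rangle^2\big]\le n\,\mathbb E\big[u_h(w)^2\|w\|^2\big]=n\,\mathbb E\|w\|^4=n+2 .$$

Define $v\in\mathbb R^m$ by $v_j=u_h(w_j)/\sqrt m$, where $w_j$ is row $j$ of $W_0$. Then $\mathbb E\|v\|^2=1$. For each $x$, the variable $h(x)\langle v,\psi(x)\rangle$ has mean at least $\rho$ and variance at most $(n+2)/m$.

Let $\ell(z)=\log(1+e^{-z})$ and $\mathcal L(u)=\mathbb E_D\,\ell(h\langle u,\psi\rangle)$. Put $M=\log(100/\varepsilon)$ and $u^*=b+(M/\rho)v$. The loss $\ell$ is 1-Lipschitz and at most $e^{-z}$. For $m\ge2$,

$$\mathbb Ee^{-h\langle b,\psi\rangle}=\mathbb Ee^{\|\psi\|^2/2}\le(1-1/m)^{-m/2}\le2 .$$

It follows that

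$$\mathbb E\mathcal L(u^*)\le2e^{-M}+\frac M\rho\sqrt{\frac{n+2}m}.$$

By convexity and $\mathbb E\|\psi(x)\|^2=1/2$,

$$\mathbb E\|u_{t+1}-u^*\|^2\le\mathbb E\|u_t-u^*\|^2-2\gamma\,\mathbb E[\mathcal L(u_t)-\mathcal L(u^*)]+\gamma^2/2 .$$

Sum over $0\le t\le T$, pass to the tail at the cost of a factor 2, and apply Jensen's inequality. Since $\ell(1)>1/4$,

$$\Pr[h\bar U\le1]\le4\,\mathbb E\mathcal L(\bar u)\le8\Big(2e^{-M}+\frac M\rho\sqrt{\frac{n+2}m}+\frac{M^2}{2\rho^2B}+\frac\gamma4\Big).$$

Under the hypotheses this is at most $\varepsilon/2$ once $C_\varepsilon$ is large. Lemma 8 with $\zeta=\varepsilon/4$ then gives $\Pr[h\bar f\le0]\le\varepsilon$. ∎

## Appendix D. Proofs of the sharpness and single-marginal statements

Write $\hat x=x/\sqrt n$. By Cho and Saul (2009), $\langle\Phi(x),\Phi(x')\rangle=k(\langle\hat x,\hat x'\rangle)$, where

$$k(r)=\frac{\sqrt{1-r^2}+r(\pi-\arccos r)}{2\pi}=\sum_{j\ge0}\kappa_jr^j .$$

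Here $\kappa_0=1/(2\pi)$ and $\kappa_1=1/4$. Expanding $k''(r)=(2\pi)^{-1}(1-r^2)^{-1/2}$ shows that all the $\kappa_j$ are nonnegative and that $\kappa_j\ge j^{-5/2}/C$ for even $j\ge2$. The expansion gives

$$A_D(h)^2=\sum_j\kappa_j\,\big\|\mathbb E_D\,h(x)\hat x^{\otimes j}\big\|^2.\tag{17}$$

**Proof of Proposition 4.** For $h(x)=x_1$, the term $j=1$ of (17) gives $\rho(h)^2\ge1/(4n)$, so Theorem 3 applies.

Let $1\le N\le2^{n-1}$. For each set $P\subseteq\{x:x_1=1\}$ with $|P|\le N$, let $h_P$ equal $1$ on $P\cup(-P)$ and $-1$ elsewhere. These functions form a class of VC dimension $N$. Put $j=2n^2$ and

$$p(x)=-1+2\sum_{z\in P}\langle\hat x,\hat z\rangle^j .$$

A summand equals $1$ if $x=\pm z$ and lies in $[0,e^{-4n}]$ otherwise. Hence $h_Pp\ge1/2$ on the cube, and $\|\sum_{z\in P}\hat z^{\otimes j}\|^2\le2N$. By (17), every marginal $D$ satisfies

$$\tfrac12\le\mathbb E_D[h_Pp]\le\big(\kappa_0^{-1/2}+2\sqrt{2N}\,\kappa_j^{-1/2}\big)A_D(h_P).$$

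Thus $\rho(h_P)^2\ge1/(CNn^5)$, and Theorem 3 applies whenever $N\le c_\varepsilon B/n^5$. ∎

For Proposition 5, define $z_t$ by (7), without requiring $\mathbb E_Dh=0$. Let $v_t$ be the population version of the linear process:

$$v_0=b,\qquad v_{t+1}=v_t+\gamma\,\mathbb E_D[g(h,\langle v_t,\psi\rangle)\psi].$$

Suppose $\gamma\le1$ and $\|\psi(x)\|\le1$ for all $x$. The population step is nonexpansive and differs from (7) by $\gamma\mu/2$. The sampling noise in one step is centered, with second moment at most $\gamma^2$. As in Mausberg (2026, Lemma 10), induction gives, conditionally on the initialization,

$$\mathbb E\|u_t-v_t\|^2\le\gamma B,\qquad\|v_t-z_t\|\le B\|\mu\|/2\qquad(t\le T).\tag{18}$$

**Proof of Proposition 5(1).** Fix a $\frac14$-regular map $\psi$ and a point $x$. Then $l=\|\psi(x)\|$ lies in $[1/4,1]$. Write $b=b_\perp+\beta\psi(x)/l$, where $\beta$ is a standard Gaussian independent of $b_\perp$. Fix $b_\perp$.

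On the strip $|\operatorname{Im}z|\le1$, the function $\sigma(z)-1/2$ and its derivative are bounded by 1. So (7) can be run with complex $\beta$ satisfying $|\operatorname{Im}\beta|<e^{-B_0}$, because each step multiplies $\|\operatorname{Im}z_t\|$ by at most $1+\gamma$. On this strip $\varphi(\beta)=\bar Z(x)$ is holomorphic, and $|\varphi(\beta)-l\beta|\le B_0$.

Consider all holomorphic functions on the strip that satisfy this bound for some $l\in[1/4,1]$. By Montel's theorem they form a compact family under locally uniform convergence. The zero function is not among them. Hence $\Pr[|\varphi(\beta)|\le r]\to0$ as $r\to0$, uniformly over the family. Otherwise a limit function would vanish on a real set of positive measure.

Choose $r=r(B_0,\theta)>0$ that makes this probability at most $\theta$. By symmetry, $\Pr[h\bar Z<-r\mid\psi]\ge(1-\theta)/2$ for every $\frac14$-regular $\psi$. Now use Lemma 8, (18), and $\mathbb E\|\mu\|\le A_D(h)$. For $\alpha$ small in terms of $B_0$ and $\theta$, they show that $\psi$ is $\frac14$-regular and $|\bar f-\bar Z|<r$, except with probability $\theta/4$. Thus $\Pr[h\bar f<0]\ge1/2-\theta$. ∎

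**Proof of Proposition 5(2).** Let $\mathcal V=\{f\in\mathbb R^{X_3}:\sum_xh(x)f(x)=0\}$, the space of polynomials of degree at most two. Each function $x\mapsto\mathrm{ReLU}(\langle w,x\rangle)$ is a linear function plus an even function, so it lies in $\mathcal V$. In particular, the uniform marginal has correlation zero.

Fix a point $x^*$ and a number $0<s\le1/100$. Define $f^*\in\mathcal V$ by $hf^*=-7s$ at $x^*$ and $hf^*=s$ at the other seven points. Let $D(x)$ be proportional to $1+e^{h(x)f^*(x)}$. Then $D(x^*)\le1/8$, and $A_D(h)\le Cs$ because $D$ is within $Cs$ of uniform. The gradient of $\mathcal L(f)=\mathbb E_D\log(1+e^{-hf})$ at $f^*$ is a multiple of $h$. Hence $f^*$ minimizes $\mathcal L$ on $\mathcal V$.

The population scores $P_t=\langle v_t,\psi(\cdot)\rangle$ lie in $\mathcal V$ and satisfy $P_{t+1}=P_t-\gamma G\nabla\mathcal L(P_t)$, where $G$ is the Gram matrix of $\psi$. As $m\to\infty$, $G$ converges in probability to the Gram matrix of $\Phi$. The limit is positive definite on $\mathcal V$ because $\kappa_0,\kappa_1,\kappa_2>0$. So there is an absolute $\lambda_0>0$ such that, for large $m$ and with probability at least $0.995$,

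$$G\succeq\lambda_0I\text{ on }\mathcal V,\qquad\max_x\|\psi(x)\|\le1,\qquad\|P_0\|_\infty\le10 .$$

On this event and for $\gamma\le1$, each step lowers $\mathcal L$ by at least $(\gamma\lambda_0/2)\|\Pi_{\mathcal V}\nabla\mathcal L(P_t)\|^2$, where $\Pi_{\mathcal V}$ is the orthogonal projection. The iterates therefore stay in $\{f\in\mathcal V:\mathcal L(f)\le11\}$. This convex set is bounded uniformly in $s$, since the values of $hf$ are bounded below and sum to zero. So $\mathcal L$ is strongly convex on it, with an absolute constant. It follows that $\|P_t-f^*\|\le Ce^{-6c\gamma t}$ for some absolute $c>0$.

Take $s=e^{-2cB}$. For large $B$ we have $A_D(h)\le e^{-cB}$ and $\|\bar P-f^*\|\le Ce^{-3cB}<s/2$. With $B$ fixed, Lemma 8 and (18) give $\|\bar f-\bar P\|_\infty\to0$ in probability as $m,T\to\infty$. For large $m$ and $T$, the classifier is therefore correct at every point except possibly $x^*$, with probability at least $0.99$. Hence $\mathcal E(h,D)\le1/8+0.01<1/7$. ∎

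## Appendix E. Proofs for deeper networks

Constants in this appendix may depend on $L$. Write the forward pass as

$$\phi^0=x,\qquad p^k=W^k\phi^{k-1},\qquad\phi^k=\mathrm{ReLU}(p^k),\qquad f=a^\top\phi^L,$$

and the backward pass as

$$\beta^L=a,\qquad q^k=\mathbf 1\{p^k>0\}\odot\beta^k,\qquad\beta^k=(W^{k+1})^\top q^{k+1}.$$

Then $\nabla_af=\phi^L$ and $\nabla_{W^k}f=q^k(\phi^{k-1})^\top$.

Let $J(x)$ be the Jacobian of $\phi^L(x)$ with respect to all hidden weights at initialization. The gradient of $f$ in those weights is $J(x)^\top a$. With the Frobenius inner product on the second block, define

$$\psi(x)=\big(\phi^L(x)/\sqrt m,\ J(x)/m\big),\qquad\omega=\big(\sqrt{\pi2^L/m}\,(1,\dots,1),\ 0\big).$$

The map $\psi$ depends only on the initial hidden weights. It satisfies $f_0=\langle b,\psi\rangle$ and

$$\langle\psi(x),\psi(x')\rangle=m^{-1}\,\mathbb E_{a_0}\langle\nabla f_{\vartheta_0}(x),\nabla f_{\vartheta_0}(x')\rangle.\tag{19}$$

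**Lemma 12 (Deep linearization).** *The conclusion of Lemma 8 holds for this network and these features if $\gamma\le1$ and $m\ge C_{L,\zeta}\,n^3B_+^{12}$.*

**Proof.** Put $\lambda=n+\log m$, $\epsilon=\sqrt{\lambda/m}$, and $s=(B_+^2/m)^{1/3}$. Under the hypothesis, $\epsilon$ and $s$ are small and $sm\ge\lambda$.

*Initialization.* We claim that with probability $1-O(1/m)$ the following hold for all $k$, $x$, and $x'$.

1. $\|a\|\le2$, and $\|W^k\|_{\rm op}\le3$ for $k\ge2$.
2. $\|\phi^k\|^2/m=2^{-k}+O(\epsilon)$ for $k\ge1$, and $\langle\omega,\psi\rangle=1+O(\epsilon)$.
3. The fraction of positive coordinates of $p^k$ is $1/2+O(\epsilon)$, and only $O(sm)$ coordinates lie in $[-s,s]$.
4. $\|q^k\|^2=2^{-(L-k+1)}+O(\epsilon)$ and $\|\beta^k\|_\infty=O(\epsilon)$.
5. $m^{-1}\langle\nabla f(x),\nabla f(x')\rangle=\langle\psi(x),\psi(x')\rangle+O(\epsilon)$.

Item 1 is the standard Gaussian norm bound. For the others, it suffices to obtain failure probability $O(e^{-2\lambda})$ at fixed $x,x'$ and take a union bound.

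Given the preceding layers, the coordinates of $p^k$ are independent centered Gaussians. Their variance is $1$ for $k=1$ and $\|\phi^{k-1}\|^2/m$ for $k\ge2$. Bernstein's inequality, applied layer by layer, gives items 2 and 3. The Gaussian tail bound for $a$ also gives $f(x)=O(\sqrt\lambda)$.

For item 4, condition on $p^1,\dots,p^L$. The matrices remain independent, and $W^{k+1}$ has the law of

$$p^{k+1}(\phi^k)^\top/\|\phi^k\|^2+\widetilde W\Pi,$$

where $\widetilde W$ is an independent copy of the unconditioned matrix and $\Pi$ projects onto the orthogonal complement of $\phi^k$. The vector $q^{k+1}$ depends only on the gates and the later weights. By homogeneity, $\langle p^{k+1},q^{k+1}\rangle=f(x)$. Thus

$$\beta^k=f(x)\,\phi^k/\|\phi^k\|^2+\|q^{k+1}\|\,m^{-1/2}\,\Pi G,$$

where $G$ is a standard Gaussian vector independent of the gates and of $q^{k+1}$. With the required probability, $\beta^k$ is within $O(\epsilon)$ of $\|q^{k+1}\|m^{-1/2}G$ in Euclidean norm. Gaussian and chi-square tail bounds, together with item 3, now give item 4 by downward induction from $\beta^L=a$.

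For item 5, the bounds on the hidden layers in items 1 and 2 give $\|J(x)\|_{\rm op}=O(\sqrt m)$. So the $m\times m$ matrix $H=J(x)J(x')^\top/m^2$ has $\|H\|_{\rm op}=O(1/m)$ and $\|H\|_F=O(m^{-1/2})$. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1) gives

$$|m\,a^\top Ha-\operatorname{tr}H|=O\big(\sqrt\lambda\|H\|_F+\lambda\|H\|_{\rm op}\big)=O(\epsilon)$$

with the required probability. This is item 5.

Items 2, 4, and 5 give $\|\psi(x)\|^2=L2^{-L}+O(\epsilon)\le1/2+O(\epsilon)$. Here the first layer contributes $O(n/m)$, and each of the other $L$ layers contributes $2^{-L}+O(\epsilon)$. So $\psi$ is $\zeta$-regular.

*Training.* If $\|\vartheta-\vartheta_0\|\le1$, items 1 and 2 give $\|\nabla f_\vartheta(x)\|=O(\sqrt m)$. By induction, every training history stays in a ball of radius $O(B_+/\sqrt m)\le1$ around $\vartheta_0$.

On this ball, each $p^k$ and each $\phi^k$ moves by $O(B_+)$ in Euclidean norm. A gate can change only if its preactivation started in $[-s,s]$ or moved by at least $s$. So at most $O(sm+B_+^2/s^2)=O(sm)$ gates change in each layer. By item 4, the restriction of the initial $\beta^k$ to these gates has norm $O(\sqrt{s\lambda})$. Since $B_+/\sqrt m\le\sqrt{s\lambda}$, downward induction shows that each $q^k$ moves by $O(\sqrt{s\lambda})$. Hence

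$$\|\nabla f_\vartheta(x)-\nabla f_{\vartheta_0}(x)\|=O(\sqrt{ms\lambda}).$$

Integrate the gradient along the segment from $\vartheta_t$ to $\vartheta_{t+1}$. This is valid because the preactivations are piecewise polynomial along the segment, and one that vanishes on an interval has derivative zero there. With item 5 we obtain

$$f_{t+1}(x)-f_t(x)=\gamma g_t\big(\langle\psi(x_t),\psi(x)\rangle+O(\sqrt{s\lambda})\big).$$

Lemma 7 now applies to $b_t=b+\gamma\sum_{j<t}g_j\psi(x_j)$, with $\xi=O(B\sqrt{s\lambda})$ and $\xi'=0$. It gives

$$|f_t-U_t|=O\big((B_+^{11}\lambda^3/m)^{1/6}\big).$$

Finally, $B_+^{11}\lambda^3/m\le4/C_{L,\zeta}+4m^{-1/12}\log^3m$. The error is therefore at most $\zeta$ once $C_{L,\zeta}$ is large. ∎

**Proof of Theorem 6.** Besides Lemmas 8 and 10, the proof of Theorem 1 used four properties of the features. Each of them holds here.

- The norm $\|\omega\|=\sqrt{\pi2^L}$ depends only on $L$.
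- By (19), $\mathbb E\|\mathbb E_Ph\psi\|^2=\|\mathbb E_Ph\Phi_L\|^2$ for every marginal $P$.
- By rotation invariance of $W^1$, the mean of $\langle\omega,\psi(x)\rangle$ does not depend on $x$. This variable is nonnegative, so Lemma 12 shows that its mean is at least $1/2$.
- We have $\|\Phi_L(x)\|=O(1)$. Indeed $n\le m$, $\mathbb E\|\phi^1\|^2=m/2$, and the norms $\|a\|$ and $\|W^k\|_{\rm op}$ for $k\ge2$ have bounded second moments and are independent of each other and of $\phi^1$.

That proof therefore applies with Lemma 12 in place of Lemma 8. The margin follows as in Theorem 2, and Lemma 11 with $\Psi=\Phi_L$ gives the two dimension bounds. ∎
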